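# How Much Can a Patient Bidder Gain from a Thompson Sampling Auction?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mechanism TSM-R of Ghalme, Jain, Gujar and Narahari runs a second-price procurement auction on Thompson samples of the agents' qualities. It is truthful for agents who care only about the current round. We determine how much one foresighted agent gains over $T$ rounds by bidding optimally, and find four regimes. Suppose first that no admissible bid shuts a rival out permanently. Then the best agent gains $\Theta(T/\sqrt{\ln T})$, and we obtain the exact constant from Shepp's optimal stopping problem. An inferior agent gains $T^{1-\Lambda+o(1)}$ if an explicit sum $\Lambda$ of ratios of divergences is below one. A strategy that knows none of the qualities attains this exponent and makes the welfare regret polynomial. If $\Lambda>1$, the gain is logarithmic, again with an exact constant. These results hold for any number of agents. Finally, when one of two agents can shut the other out, the gain is linear, at a rate given by a Chow–Robbins coin-tossing game.

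**Keywords:** Thompson Sampling, Mechanism Design, Predatory Bidding, Optimal Stopping

## 1. INTRODUCTION

A center repeatedly buys a service from providers whose costs are private and whose qualities it must learn. Ghalme et al. [10] propose TSM-R for this task. In each round it samples a quality for every agent from a Beta posterior, hires the agent whose sample most exceeds its bid, and pays the highest bid with which that agent would still have won. They prove truthfulness within each round and logarithmic regret, and leave foresighted agents to future work.

In TSM-R the winner's price is computed from the records of the losers. A low-regret rule keeps those records short, and the winner's bids determine when they grow. An agent can lose on purpose until a rival's record looks poor, and then underbid to keep it that way. We ask what this control is worth.

**Truthfulness in Bandit Mechanisms.** Deterministic truthful bandit auctions must separate exploration from exploitation and suffer regret of order $T^{2/3}$ [3, 6]. Randomization avoids this when bids are submitted once [2]. For procurement, Chen, Feng and Zhao [4] estimate payments from an initial bid-independent phase, and prove a regret–incentive tradeoff that is tight among such frozen-payment mechanisms. These works limit manipulation by design. We compute the optimal manipulation of a mechanism whose prices keep learning.

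**Prices Set by a Rarely Sampled Rival.** Feng, Liaw and Zhou [9] show that an under-explored runner-up moves the price in a UCB auction with myopic bidders. Closest to our question, Rashid, Rafieian and Ghili [12] study an app store that runs a Thompson sampling second-price auction. They write the Bellman equation of a forward-looking bidder, observe that it may let a rival win so that the rival's score is revised, and estimate the model from data. To our knowledge, even the order of the optimal gain has not been determined for a Thompson sampling auction.

**Optional Stopping and Rare Events.** Adaptive stopping biases sample means [14]. Maximizing the bias is the $S_n/n$ problem of Chow and Robbins [5], whose Brownian version was solved by Shepp [13]. We show that this is the problem the best agent faces. An inferior agent instead bets on a rare run of bad luck for its rivals. The resulting exponent resembles those found by Fan and Glynn [7] for the regret tails of non-strategic bandits. In our setting it involves two thresholds, one set by the agent's cost and the other by the lowest admissible bid.

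### 1.1 Contributions

Let $G_T$ be the largest expected gain of one agent over truthful bidding. When no rival can be shut out, we prove that:

(a) for the best agent, $G_T$ is asymptotic to an explicit multiple of $T/\sqrt{\ln T}$ (Theorem 1);

(b) for an inferior agent with $\Lambda<1$, $G_T=T^{1-\Lambda+o(1)}$ (Theorem 2);

(c) for an inferior agent with $\Lambda>1$, $G_T/\ln T$ converges to an explicit integral (Theorem 3).

For two agents, we also find the limit of $G_T/T$ when the rival can be shut out, and show that it is positive (Theorem 4). All upper bounds hold against every adaptive bidding strategy. As a consequence, a single best-responding agent can raise the regret of TSM-R from logarithmic to polynomial or linear (Corollary 1).

## 2. THE MODEL

There are $k\ge2$ agents. Agent $i$ has quality $\mu_i\in(0,1)$ and cost $c_i\in[c_{\min},c_{\max}]$. We measure money in units of the center's value $M$ for a satisfactory service, so the expected welfare from agent $i$ is $R_i=\mu_i-c_i$.

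Each agent has an independent *tape* of i.i.d. Bernoulli$(\mu_i)$ outcomes, and each hire publicly reveals the next entry. Let $S_{i,n}$ be the sum of the first $n$ entries. We call $(n,S_{i,n})$ the agent's *record* after $n$ hires. Its posterior is $\mathrm{Beta}(S_{i,n}+1,\,n-S_{i,n}+1)$.

In round $t$ the agents bid $b_{i,t}\in[c_{\min},c_{\max}]$. TSM-R then draws independent samples $\theta_{i,t}$ from the current posteriors and hires the agent $I_t$ with the highest *score* $\theta_{i,t}-b_{i,t}$. It pays $\theta_{I_t,t}$ minus the second highest score, which is at least the winning bid. Ties have probability zero.

| Symbol | Meaning |
|---|---|
| $N_{i,t}$ | Number of hires of agent $i$ before round $t$ |
| $m_{i,n}=\frac{S_{i,n}+1}{n+2}$ | Posterior mean after $n$ hires |
| $m_i(t)=m_{i,N_{i,t}}$ | Posterior mean in round $t$ |
| $F_{i,n}$, $Q_{i,n}=1-F_{i,n}$ | Posterior distribution function and upper tail |
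| $\mathbb P_t,\ \mathbb E_t$ | Conditioning on earlier rounds and on the bids of round $t$ |
| $d(u,x)$ | $u\ln\frac ux+(1-u)\ln\frac{1-u}{1-x}$ |
| $\rho_t=\max_{j\ne1}(\theta_{j,t}-c_j)$ | Best score among the rivals of agent 1 |
| $z_j=\mu_1-c_1+c_j$ | Quality at which rival $j$ ties with a truthful agent 1 |
| $y_j=\mu_1-c_{\min}+c_j$ | The same when agent 1 bids $c_{\min}$, so $y_j\ge z_j$ |

Table 1: Notation

### 2.1 Some Definitions

Agent 1 is foresighted. Its rivals are myopic and bid their costs. Its utility in round $t$ is
$$u_t=\mathbb 1\{I_t=1\}(\theta_{1,t}-c_1-\rho_t).$$
A *strategy* chooses each bid, possibly at random, from what happened in earlier rounds. It sees neither the current samples nor unrevealed outcomes. Write $U_T=\mathbb E\sum_{t\le T}u_t$.

**DEFINITION 1.** *(Gain) Fix the qualities, the costs and $T$. Let $U_T^*$ be the supremum of $U_T$ over strategies, and $U_T^{tr}$ its value under truthful bidding. The gain is $G_T=U_T^*-U_T^{tr}$.*

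Thus $G_T$ is the least $\epsilon$ for which truthful bidding is an $\epsilon$-best response on the given instance. As in the regret bound of [10], the qualities are fixed. A maximizing strategy may depend on them.

**DEFINITION 2.** *(Overlap) An instance has overlap if $y_j<1$ for every rival $j$.*

Under overlap, a sufficiently high sample lets any rival beat the lowest bid of agent 1, even after $\mu_1$ has been learned.

#### 2.1.1 Assumptions in the Model

(1) The $R_i$ are distinct, and agent 2 has the largest $R_j$ among the rivals.

(2) $c_{\max}\ge c_2+1$. Agent 1 can therefore *sit out* a round by bidding $c_{\max}$.

(3) $0<z_j<1$ for every rival $j$, so the comparison of $j$ with agent 1 depends on $j$'s quality. This gives $|\theta_{1,t}-c_1-\rho_t|\le2$.

Constants in $O(\cdot)$ may depend on the instance and on fixed auxiliary parameters, but never on $T$ or the strategy. The letter $\beta$ denotes a constant in $(0,1)$ of this kind, which may change from line to line.

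## 3. THE GAIN OF A FORESIGHTED AGENT

### 3.1 Thompson Sampling Under Arbitrary Bids

We generate the samples by applying posterior quantile functions to independent uniform variables indexed by agent and round. Two facts will be used repeatedly.

First, fix all randomness except the tape of agent $i$. Then $N_{i,t}$ is a stopping time for that tape, because its first $n$ entries determine whether $N_{i,t}\le n$.

Second, an agent is hired at most once with each record. Hence for any $f\ge0$,
$$\sum_t\mathbb E\big[f(N_{i,t},S_{i,N_{i,t}})\,\mathbb P_t(I_t=i)\big]\le\sum_n\mathbb E f(n,S_{i,n}).\tag{1}$$

Proposition 1 collects standard estimates. Its third part and the counting arguments in Lemmas 1 and 3 follow Agrawal and Goyal [1]. Lemmas 2 and 4 are versions, under strategic bids, of the law of large numbers for sample counts (compare [8, 11]).

**PROPOSITION 1.** *Fix an agent $i$, drop its index, and let $x\in(0,1)$.*

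1. *If $S_n\le un$ and $u<x$, then $Q_n(x)\le e^{-nd(u,x)}$. If $S_n\ge un$ and $u>x$, then $F_n(x)\le e^{-nd(u,x)}$.*
2. *$Q_n(x)\ge\frac{1-x}{n+1}e^{-nd(S_n/n,\,x)}$, where the exponent is $0$ for $n=0$.*
3. *If $x<\mu$, then $\sum_n\mathbb E[F_n(x)/Q_n(x)]<\infty$.*
4. *$Z_n=\sup_{r\ge n}|m_r-\mu|$ satisfies $\|Z_n\|_2=O(n^{-1/2})$.*
5. *$\mathbb E\sum_{t\le T}\mathbb 1\{I_t=i\}\big(|\theta_t-m(t)|+|m(t)-\mu|\big)=O(T^{3/4})$.*

PROOF. The Beta–Binomial identity gives $Q_n(x)=\mathbb P(\mathrm{Bin}(n+1,x)\le S_n)$, with $S_n$ held fixed. This is at most $\mathbb P(\mathrm{Bin}(n,x)\le S_n)$, so Chernoff's bound and symmetry give part 1. It is at least $(1-x)\mathbb P(\mathrm{Bin}(n,x)=S_n)$, so part 2 follows from the standard estimate
$$\tfrac1{n+1}e^{-nd(s/n,x)}\le\mathbb P(\mathrm{Bin}(n,x)=s)\le e^{-nd(s/n,x)}.\tag{2}$$

For part 3, choose $u\in(x,\mu)$ with $g=d(u,\mu)-d(u,x)>0$. Records with $S_n\ge un$ contribute a convergent series by part 1. The function $d(\cdot,\mu)-d(\cdot,x)$ is decreasing, so by part 2 and (2) the other records contribute at most $\sum_n(n+1)^2e^{-ng}/(1-x)$.

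Part 4 follows from Doob's inequality for the reverse martingale $S_r/r$, since $|m_r-S_r/r|\le1/r$.

In part 5, rounds with $N_{i,t}<\sqrt T$ contribute $O(\sqrt T)$ in total. Each other round contributes $O(T^{-1/4})$, by part 4 and because the posterior variance after $n$ hires is at most $1/n$. □

**LEMMA 1.** *For $\mu_i<u<x<1$,*
$$\mathbb E\,\#\{t\le T:I_t=i,\ \theta_{i,t}>x\}\le\frac{\ln T}{d(u,x)}+O(1),$$
*where the last term does not depend on $x$.*

PROOF. At most $1+\ln T/d(u,x)$ hires occur while $N_{i,t}<\ln T/d(u,x)$. The expected number of hires with a record satisfying $S_{i,n}>un$ is at most $\sum_ne^{-nd(u,\mu_i)}$. In every other round, $\mathbb P_t(\theta_{i,t}>x)\le1/T$ by Proposition 1(1). □

**LEMMA 2.** *Let $\mu_i<x<1$ and $\varepsilon\in(0,1)$. Let $J\subseteq\{1,\dots,T\}$ be a fixed set of at least $T/\ln T$ rounds, in each of which $\mu_l-b_{l,t}\le x-b_{i,t}$ for all $l\ne i$. Then with probability $1-O(T^{-\beta})$, agent $i$ has more than $(1-\varepsilon)\ln T/d(\mu_i,x)$ hires by the end of $J$.*

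PROOF. Let $n=\lfloor(1-\varepsilon)\ln T/d(\mu_i,x)\rfloor$. Choose $\eta>0$, independent of $T$, so that $x+\eta<1$ and $n\,d(\mu_i,x+\eta)\le(1-3\varepsilon/4)\ln T$.

The function $(s,r)\mapsto r\,d(s/r,x+\eta)$ is homogeneous, and uniformly continuous on $0\le s\le r\le1$. So there is $\delta>0$ such that, on the event
$$A=\{|S_{i,r}-r\mu_i|\le\delta n\text{ for all }r\le n\},$$
we have $r\,d(S_{i,r}/r,x+\eta)\le(1-\varepsilon/2)\ln T$ for all $r\le n$. For large $T$, Proposition 1(2) then gives $Q_{i,r}(x+\eta)\ge T^{-1+\varepsilon/3}$ on $A$ for all $r\le n$. Hoeffding's inequality gives $\mathbb P(A^c)=O(T^{-\beta})$.

If $\theta_{i,t}>x+\eta$ in a round $t\in J$, then the winner of that round, whoever it is, has a sample exceeding its own quality by more than $\eta$. By Lemma 1 the expected number of such rounds is $O(\ln T)$. Therefore
$$|J|\,T^{-1+\varepsilon/3}\;\mathbb P\big(A,\ i\text{ has at most }n\text{ hires by the end of }J\big)=O(\ln T),$$
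which proves the claim. □

Given $\eta,\delta>0$, call round $t$ *open to agent $i$* if some agent $l$ has $\mathbb P_t(I_t=l)\ge\delta$ and either $l=i$ or $\mu_l-b_{l,t}\le\mu_i-b_{i,t}-2\eta$.

**LEMMA 3.** *The expected number of rounds $t\ge1$ that are open to $i$ and have $\theta_{i,t}\le\mu_i-\eta$ is $O(1)$.*

PROOF. Discard the rounds in which some agent $l$ has both $\mathbb P_t(I_t=l)\ge\delta$ and $\mathbb P_t(\theta_{l,t}>\mu_l+\eta)>\delta/2$. By (1), their expected number is at most
$$\delta^{-1}\sum_{l,n}\mathbb P\big(Q_{l,n}(\mu_l+\eta)>\delta/2\big).$$
This is finite by Proposition 1(1) and Chernoff's bound.

In a remaining open round, put $F=\mathbb P_t(\theta_{i,t}\le\mu_i-\eta)$ and $Q=1-F$. We claim that $\mathbb P_t(I_t=i)\ge\delta Q/2$. This is clear if $l=i$. Otherwise $\mathbb P_t(I_t=l,\ \theta_{l,t}\le\mu_l+\eta)\ge\delta/2$. So, with probability at least $\delta/2$, every agent other than $i$ scores at most $\mu_i-\eta-b_{i,t}$. This last event is conditionally independent of $\theta_{i,t}$, which proves the claim.

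Thus $F\le(2/\delta)(F/Q)\,\mathbb P_t(I_t=i)$. Sum over rounds using (1) and Proposition 1(3). □

**LEMMA 4.** *Assume overlap and $R_1>R_j$ for all rivals $j$. Ties among rivals are allowed.*

1. *For every strategy, rival $j$ and $\eta>0$, $\mathbb P(|\theta_{j,t}-\mu_j|>\eta)=O(t^{-\beta})$.*
2. *Fix $b\in[c_{\min},c_1]$ and $\varepsilon>0$, and put $x_j=\mu_1-b+c_j$. Among the rounds $t\le T$ in which agent 1 bids $b$, it loses $O(\ln T)$ in expectation. The number of these rounds in which $j$ is hired while $N_{j,t}\ge(1+\varepsilon)\ln T/d(\mu_j,x_j)$ is bounded in probability as $T\to\infty$.*

PROOF. For part 1, apply Lemma 2 to agent $j$ with $x=y_j$ and all rounds before $t$. It gives $N_{j,t}\ge\beta\ln t$ with probability $1-O(t^{-\beta})$. With probability $1-O(t^{-\beta})$, all records of at least that length have empirical mean within $\eta/2$ of $\mu_j$. Now use Proposition 1(1).

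For part 2, take $\eta$ small. Every round with bid $b$ is open to agent 1 with $\delta=1/k$. If $j$ wins such a round, then $\theta_{1,t}\le\mu_1-\eta$ or $\theta_{j,t}>x_j-\eta$. Losses of the first kind number $O(1)$ in expectation by Lemma 3. Those of the second kind number $O(\ln T)$ by Lemma 1.

Let $n=\lceil(1+\varepsilon)\ln T/d(\mu_j,x_j)\rceil$. Choose $\eta$ and $u\in(\mu_j,x_j-\eta)$ with $(1+\varepsilon)d(u,x_j-\eta)>d(\mu_j,x_j)$. The probability of any loss of the second kind with $N_{j,t}\ge n$ is at most
$$\sum_{r\ge n}e^{-rd(u,\mu_j)}+Te^{-nd(u,x_j-\eta)}\to0.\qquad\square$$

### 3.2 The Best Agent

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $W$ be a standard Brownian motion. We use the following published result.

**Shepp's Theorem [13].** *Let $\alpha=0.83992\ldots$ be the root of $\alpha\phi(\alpha)=(1-\alpha^2)\Phi(\alpha)$. The value $V(w)=\sup_\tau\mathbb E\frac{w+W_\tau}{1+\tau}$, over finite stopping times, equals $(1-\alpha^2)\Phi(w)/\phi(w)$ for $w\le\alpha$, and equals $w$ otherwise. It is attained by stopping when $w+W_s\ge\alpha\sqrt{1+s}$ first holds.*

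By the Markov property at time 1,
$$\kappa:=\sup_{\tau\ge1}\mathbb E\frac{W_\tau}{\tau}=\mathbb EV(W_1)=(1-\alpha^2)\big(\alpha\Phi(\alpha)+\phi(\alpha)\big)+\phi(\alpha)=2\phi(\alpha)\approx0.561.$$
The supremum is attained by $\tau^*=\inf\{s\ge1:W_s\ge\alpha\sqrt s\}$.

Put $\sigma^2=\mu_2(1-\mu_2)$ and $Y_r=(r\mu_2-S_{2,r})/\sigma$. For an integer $K>1$, define
$$\tau_{n,K}=\min\{r\ge n:Y_r\ge\alpha\sqrt r\}\wedge Kn.$$

**LEMMA 5.** *Uniformly over bounded stopping times $\tau\ge n$ of agent 2's tape,*
$$\mathbb E[\mu_2-m_{2,\tau}]\le(\kappa+o(1))\,\sigma/\sqrt n.$$
*Moreover, $\lim_{K\to\infty}\lim_{n\to\infty}\sqrt n\;\mathbb E[\mu_2-m_{2,\tau_{n,K}}]=\kappa\sigma$.*

PROOF. Since $\mu_2-m_{2,r}=\sigma Y_r/r+O(1/r)$, it suffices to study $Y_\tau/\tau$. Doob's inequality gives $\|\sup_{r\ge n}|Y_r|/r\|_2\le2/\sqrt n$ and $\|\sup_{s\ge s_0}|W_s|/s\|_2\le2/\sqrt{s_0}$.

By Skorokhod embedding, write $Y_r=W_{H_r}$, where the stopping times $H_r$ have i.i.d. increments of mean one. Fix $\delta\in(0,1/2)$. By the strong law, the event $A=\{|H_r/r-1|\le\delta\text{ for all }r\ge n\}$ has probability tending to one.

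The time $\xi=\max\{H_\tau,(1-\delta)n\}$ is a Brownian stopping time. On $A$ we have $|Y_\tau/\tau-W_\xi/\xi|\le\delta|W_\xi|/\xi$. Brownian scaling, together with Cauchy–Schwarz on $A^c$, gives
$$\sqrt n\;\mathbb E[Y_\tau/\tau]\le\frac{\kappa}{\sqrt{1-\delta}}+3\delta+5\,\mathbb P(A^c)^{1/2}.$$
Let $n\to\infty$ and then $\delta\to0$ to obtain the first claim.

Almost surely, $W$ exceeds the boundary $\alpha\sqrt s$ at times arbitrarily soon after $\tau^*$. The payoff of the truncated rule is therefore an almost surely continuous function of the path on $[0,K]$. Donsker's theorem and the $L^2$ bound give
$$\sqrt n\;\mathbb E[Y_{\tau_{n,K}}/\tau_{n,K}]\to\mathbb E[W_{\tau^*\wedge K}/(\tau^*\wedge K)].$$
The right side tends to $\kappa$ as $K\to\infty$, by dominated convergence. □

**THEOREM 1.** *Assume overlap and $R_1>R_2$. Then $U_T^{tr}=(R_1-R_2)T+o(T/\sqrt{\ln T})$, and*
$$G_T=\big(2\phi(\alpha)+o(1)\big)\;T\,\sqrt{\frac{\mu_2(1-\mu_2)\,d(\mu_2,y_2)}{\ln T}}.$$

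PROOF. *Reduction to the runner-up's record.* By Proposition 1(5), replacing $\theta_{1,t}$ by $\mu_1$ in the payment changes $U_T$ by $O(T^{3/4})$. By Lemma 4(1), with probability $1-O(t^{-\beta})$ we have $\rho_t=\theta_{2,t}-c_2<R_1$. Since $\mathbb E_t\theta_{2,t}=m_2(t)$, every strategy satisfies
$$U_T\le(R_1-R_2)T+\sum_{t\le T}\mathbb E[\mu_2-m_2(t)]+O(T^{1-\beta}).\tag{3}$$
If agent 1 loses $O(\ln T)$ rounds in expectation, then (3) is an equality up to the error term.

Rounds $t\le2T/\ln T$ contribute $O(T/\ln T)$ to the sum, which is negligible. The estimates below are uniform over the remaining rounds. Fix a small $\varepsilon>0$.

*Upper bound.* Let $n=\lfloor(1-\varepsilon)\ln T/d(\mu_2,y_2)\rfloor$. Lemma 2 with $x=y_2$ gives $\mathbb P(N_{2,t}<n)=O(T^{-\beta})$ for every strategy. Condition on all randomness except agent 2's tape, and apply Lemma 5 to $\max\{N_{2,t},n\}$. This yields
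$$\mathbb E[\mu_2-m_2(t)]\le(\kappa+o(1))\,\sigma/\sqrt n.$$

*Lower bound.* Now let $n=\lceil(1+\varepsilon)\ln T/d(\mu_2,y_2)\rceil$ and $\tau=\tau_{n,K}$. Agent 1 sits out until agent 2 has been hired $\tau$ times, and bids $c_{\min}$ afterwards.

For small $\eta$, every round of the first phase is open to agent 2 with $\delta=1/k$. Another rival $l$ wins such a round only if $\theta_{2,t}\le\mu_2-\eta$ or $\theta_{l,t}>\mu_l+\eta$. By Lemmas 1 and 3, the first phase occupies $O(\ln T)$ of the first $T$ rounds in expectation. By Lemma 4(2), (3) is then an equality.

By Markov's inequality, the first phase ends before round $t$ with probability $1-O(T^{-\beta})$. Let $D$ count the hires of agent 2 in the second phase. It is bounded in probability by Lemma 4(2). Each such hire moves the posterior mean by at most $1/n$. With $Z_n$ as in Proposition 1(4),
$$\mathbb E|m_2(t)-m_{2,\tau}|\le n^{-3/4}+2\|Z_n\|_2\,\mathbb P(D>n^{1/4})^{1/2}+O(T^{-\beta})=o(n^{-1/2}).$$
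By Lemma 5, this strategy matches the upper bound when we let $T\to\infty$, then $K\to\infty$, then $\varepsilon\to0$.

*Truthful bidding.* Here (3) is an equality by Lemma 4(2). Let $n_\pm$ be the integer parts of $(1\pm2\varepsilon)\ln T/d(\mu_2,z_2)$. Lemma 2 with $x=z_2$ gives $\mathbb P(N_{2,t}<n_-)=O(T^{-\beta})$. Lemma 4(2) gives $\mathbb P(N_{2,t}>n_+)=o(1)$.

Doob's inequality for the reverse martingale gives
$$\Big\|\max_{n_-\le r\le n_+}|m_{2,r}-m_{2,n_+}|\Big\|_2\le2\sigma\sqrt{1/n_--1/n_+}+O(1/n_-).$$
On $\{N_{2,t}>n_+\}$ we use the bound $2Z_{n_-}$ and Cauchy–Schwarz. Altogether,
$$\mathbb E|m_2(t)-m_{2,n_+}|\le\big(C\sqrt\varepsilon+o(1)\big)/\sqrt{\ln T},$$
with $C$ independent of $\varepsilon$. Since $\mathbb Em_{2,n_+}=\mu_2+O(1/\ln T)$ and $\varepsilon$ is arbitrary, the sum in (3) is $o(T/\sqrt{\ln T})$. □

**Note:** The theorem includes the case $c_{\min}=c_1$. Even if underbidding is impossible, well-timed losses earn order $T/\sqrt{\ln T}$.

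### 3.3 An Inferior Agent

Throughout this subsection we assume overlap and $R_1<R_2$. Let $B=\{j:R_j>R_1\}$, so that $\mu_j>z_j$ for $j\in B$. Define
$$\Lambda_j=\frac{d(z_j,\mu_j)}{d(z_j,y_j)},\qquad\Lambda=\sum_{j\in B}\Lambda_j,\qquad a=\mu_1+R_2-R_1,$$
with $\Lambda_j=\infty$ if $y_j=z_j$. The number $a$ is the sample at which agent 1 breaks even against a fully learned agent 2. An integral up to $1$ whose lower limit exceeds $1$ is taken to be zero.

**LEMMA 6.** $0\le U_T^{tr}=o(\ln T)$.

PROOF. Truthful utility is nonnegative because the payment is at least the bid. For small $\eta$, every round is open to agent 2 with $\delta=1/k$. So $\theta_{2,t}\le\mu_2-\eta$ in $O(1)$ rounds in expectation. In any other round, agent 1 wins only if $\theta_{1,t}>a-\eta$. Applying Lemma 1 with one fixed $\eta$ shows that agent 1 wins at most $C\ln T$ rounds in expectation.

For every small $\eta$,
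$$u_t\le2\eta\,\mathbb 1\{I_t=1\}+2\cdot\mathbb 1\{\theta_{2,t}\le\mu_2-\eta\}+2\cdot\mathbb 1\{I_t=1,\ \theta_{1,t}>a+\eta\}.$$
It suffices to show that the last event occurs $O(1)$ times in expectation. We may assume $a+\eta<1$.

Choose $u\in(\mu_1,a)$ and $g$ with $d(\mu_1,a)<g<d(u,a+\eta)$, and put $t_n=\lceil e^{ng}\rceil$. If the $(n+1)$-th hire of agent 1 has a sample above $a+\eta$, then one of the following occurs.

- The hire comes after round $t_n$. This has probability $O(t_n^{-\beta})$, by Lemma 2 with $x=a$.
- $S_{1,n}>un$. This has probability at most $e^{-nd(u,\mu_1)}$.
- $S_{1,n}\le un$, and this record produces a sample above $a+\eta$ by round $t_n$. This has probability at most $t_ne^{-nd(u,a+\eta)}$.

All three bounds are summable in $n$. □

The next lemma bounds the two sources of profit: high samples of agent 1, and poor records of its rivals.

**LEMMA 7.** *Let $0\le\lambda_j<\Lambda_j$ for $j\in B$, with $\lambda=\sum_j\lambda_j\le1$. For all sufficiently small $\eta>0$,*
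$$U_T^*\le\ln T\int_{a-\eta}^1\frac{dx}{d(\mu_1+\eta,x)}+O(T^{1-\lambda}).$$

PROOF. Fix a strategy. Call round $t$ *conceded* if $\mathbb P_t(I_t=1)\le1-\eta$, and *held* otherwise.

*Conceded rounds.* These are open to agent 2 with $\delta=\eta/k$. In every round,
$$u_t\le\mathbb 1\{I_t=1\}(\theta_{1,t}-a+\eta)^++2\cdot\mathbb 1\{\theta_{2,t}\le\mu_2-\eta\}.$$
Over conceded rounds, the second term totals $O(1)$ by Lemma 3. The first term equals $\int_{a-\eta}^1\mathbb 1\{I_t=1,\ \theta_{1,t}>x\}\,dx$. By Lemma 1, its expected total is at most the first term of the claimed bound plus $O(1)$.

*Held rounds.* As in Lemma 3, only $O(1)$ held rounds in expectation have $\mathbb P_t(\theta_{1,t}>\mu_1+\eta)>\eta$. Discard them. In the others $m_1(t)\le\mu_1+2\eta$, and so
$$\mathbb E_tu_t\le\mathbb E_t[\theta_{1,t}-c_1-\rho_t]+2\eta\le\min_{j\in B}\big(z_j-m_j(t)\big)+4\eta.$$
Call such a round *profitable* if $m_j(t)<z_j+4\eta$ for all $j\in B$. The others contribute at most zero, so it remains to bound the expected number of profitable rounds.

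In a profitable round, $\mathbb P_t(I_t=1,\ \theta_{1,t}\le\mu_1+\eta)\ge1-2\eta\ge1/2$. Hence for each $j\in B$, with probability at least $1/2$ all agents other than $j$ score at most $\mu_1+\eta-c_{\min}$. By independence of the samples,
$$\mathbb P_t(I_t=j)\ge\tfrac12\,Q_{j,N_{j,t}}(y_j+\eta).$$

Fix counts $\mathbf n=(n_j)_{j\in B}$, and let $L_{\mathbf n}$ be the number of profitable rounds $t\le T$ with these counts. Put $q_j=Q_{j,n_j}(y_j+\eta)$. The process leaves the count vector $\mathbf n$ at most once. As in (1), it follows that $\mathbb E[f\,L_{\mathbf n}\max_jq_j]\le2\,\mathbb Ef$ for every nonnegative function $f$ of $(S_{j,n_j})_{j\in B}$. Thus
$$\mathbb E\big[L_{\mathbf n}\mid(S_{j,n_j})_{j\in B}\big]\le\min\Big\{T,\frac2{\max_jq_j}\Big\}\le2\,T^{1-\lambda}\prod_{j\in B}q_j^{-\lambda_j}.$$
The tapes are independent, so the expected number of profitable rounds is at most
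$$2\,T^{1-\lambda}\prod_{j\in B}\ \sum_{n\ge0}\mathbb E\Big[\mathbb 1\{m_{j,n}<z_j+4\eta\}\;Q_{j,n}(y_j+\eta)^{-\lambda_j}\Big].\tag{4}$$

It remains to show that each series converges. The function $g(x)=d(x,\mu_j)-\lambda_jd(x,y_j)$ is convex because $\lambda_j\le1$. Also $g(z_j)>0\ge g(\mu_j)$ and $z_j<\mu_j$. Hence $g\ge g(z_j)$ on $[0,z_j]$. By continuity, for small $\eta$,
$$d(x,\mu_j)-\lambda_jd(x,y_j+\eta)\ge g(z_j)/2\qquad\text{on }[0,z_j+5\eta].$$
For large $n$, the indicator in (4) forces $S_{j,n}/n\le z_j+5\eta$. By (2) and Proposition 1(2), the $n$-th term is therefore $O(n^2e^{-ng(z_j)/2})$. □

**THEOREM 2.** *If $\Lambda<1$, then $G_T=T^{1-\Lambda+o(1)}$. The following strategy attains this exponent: bid $c_{\min}$ until the cumulative utility first falls below $-\ln T$, and bid truthfully afterwards.*

PROOF. The upper bound follows from Lemma 7 with $\lambda_j$ arbitrarily close to $\Lambda_j$. By Lemma 6, it remains to bound the utility of the stated strategy from below. We use the change of measure of Lai and Robbins [11].

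Fix small $\delta,\varepsilon>0$. Let $\mathbb P'$ describe the instance in which each $j\in B$ has quality $\mu_j'=z_j-\delta$ and everything else is unchanged. In that instance agent 1 is best, by some margin $3\eta>0$, and overlap still holds.

Consider under $\mathbb P'$ the strategy that always bids $c_{\min}$. Call a round *bad* if $\theta_{1,t}\le\mu_1-\eta$, or if some rival's sample exceeds its quality by more than $\eta$. In every other round, agent 1 wins and earns at least $\eta$.

By Lemmas 3 and 4(1), the expected number of bad rounds up to $t$ is $O(t^{1-\beta})$. Markov's inequality and Borel–Cantelli along powers of two show that their fraction tends to zero almost surely. So with $\mathbb P'$-probability tending to one:

(i) the cumulative utility never falls below $-\ln T$, and is at least $\eta T/2$ at time $T$.

By Lemma 4(2), with $\mathbb P'$-probability tending to one, each $j\in B$ is hired at most $(1+2\varepsilon)\ln T/d(\mu_j',y_j)$ times. The log-likelihood ratio $\ln(d\mathbb P'/d\mathbb P)$ of the first $T$ rounds is a sum over $j\in B$ of random walks with drifts $d(\mu_j',\mu_j)$, evaluated at the numbers of hires. By the strong law, with $\mathbb P'$-probability tending to one:

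(ii) $\ln(d\mathbb P'/d\mathbb P)\le\Lambda'\ln T$, where $\Lambda'=(1+3\varepsilon)\sum_{j\in B}d(\mu_j',\mu_j)/d(\mu_j',y_j)$.

Consequently, for large $T$, (i) and (ii) hold together with $\mathbb P$-probability at least $T^{-\Lambda'}/2$. On that event the stated strategy bids $c_{\min}$ throughout. On every outcome its total utility is at least $-\ln T-2$, because truthful rounds never lose money. Hence
$$U_T\ge\tfrac\eta4\,T^{1-\Lambda'}-\ln T-2.$$
Finally, $\Lambda'\to\Lambda$ as $\delta,\varepsilon\to0$. □

**THEOREM 3.** *If $\Lambda>1$, then*
$$G_T=\Big(\int_a^1\frac{dx}{d(\mu_1,x)}+o(1)\Big)\ln T.$$

PROOF. For the upper bound, apply Lemma 7 with $\lambda=1$ and let $\eta\to0$. This settles the case $a\ge1$, so suppose $a<1$.

Fix an equally spaced grid $1=x_0>x_1>\dots>x_{r+1}=a$, and divide the rounds into $r$ consecutive blocks of nearly equal length. In block $\ell$, agent 1 bids $x_\ell-R_2=c_1+x_\ell-a$. Each win in that block earns at least $x_\ell-a$.

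Let $N^{(\ell)}$ be the number of hires of agent 1 by the end of block $\ell$. Lemma 2 with $x=x_\ell$ gives $\mathbb EN^{(\ell)}\ge(1-o(1))\ln T/d(\mu_1,x_\ell)$. Summation by parts yields
$$U_T\ge\sum_{\ell=1}^r(x_\ell-x_{\ell+1})\,\mathbb EN^{(\ell)}\ge(1-o(1))\ln T\sum_{\ell=1}^r\frac{x_\ell-x_{\ell+1}}{d(\mu_1,x_\ell)}.$$
Let $r\to\infty$ and use Lemma 6. □

**Note:** The manipulation changes direction at $\Lambda=1$. Below it, the agent underbids and hopes that its rivals start badly. Above it, the agent overbids and waits for high samples of its own.

### 3.4 When the Rival Can Be Shut Out

Let $k=2$ and $y_2>1$. Define
$$v(n,s)=\sup_{\tau\ge n}\mathbb E\big[(z_2-m_{2,\tau})^+\,\big|\,S_{2,n}=s\big],$$
where $\tau$ ranges over finite stopping times of agent 2's tape. By bounded convergence, bounded stopping times give the same supremum. Let $\nu$ be the total number of hires of agent 2 when agent 1 bids $c_{\min}$ forever.

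**THEOREM 4.** *If $k=2$ and $y_2>1$, then $\nu$ is almost surely finite and*
$$\lim_{T\to\infty}\frac{G_T}{T}=\mathbb E\,v(\nu,S_{2,\nu})-(R_1-R_2)^+>0.$$
*If also $R_1>R_2$ and $c_{\min}\le c_2-1$, the limit equals*
$$\sup_\tau\ \mathbb E\Big[\mu_2-\frac{S_{2,\tau}+1}{\tau+2}\Big].$$

PROOF. A bid of $c_{\min}$ loses only if $\theta_{1,t}\le\mu_1-(y_2-1)$. Every round with that bid is open to agent 1, for small $\eta$ and $\delta=1/2$. So $\mathbb E\nu<\infty$ by Lemma 3.

Truthful utility does not depend on $c_{\min}$. Theorem 1 and Lemma 6, applied with agent 1's lowest bid raised to $c_1$, give $U_T^{tr}/T\to(R_1-R_2)^+$.

Since $\mathbb E_t\theta_{2,t}=m_2(t)$, we have
$$\mathbb E\big[\mathbb 1\{I_t=1\}(m_2(t)-\theta_{2,t})\big]=\mathbb E\big[\mathbb 1\{I_t=2\}(\theta_{2,t}-m_2(t))\big].$$
Proposition 1(5), applied to both agents, therefore gives for every strategy
$$U_T=\sum_{t\le T}\mathbb E\big[\mathbb 1\{I_t=1\}(z_2-m_2(t))\big]+O(T^{3/4}).\tag{5}$$

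*Upper bound.* Run an arbitrary strategy and the constant bid $c_{\min}$ on the same tapes and uniform variables. Let $N^\circ_t$ be agent 2's count under the constant bid. Then $N_{2,t}\ge N_t^\circ$ by induction. Indeed, when the counts agree the samples agree, and $c_{\min}$ wins whenever any bid does.

It follows that $\mathbb P(N_{2,t}<\nu)\le\mathbb P(N_t^\circ<\nu)\to0$. Given all other randomness, $\nu$ and $\max\{N_{2,t},\nu\}$ are stopping times of agent 2's tape. By the strong Markov property,
$$\mathbb E(z_2-m_2(t))^+\le\mathbb E\,v(\nu,S_{2,\nu})+\mathbb P(N_t^\circ<\nu).$$
Substitute this into (5).

*Lower bound.* Fix $L$ and $\varepsilon>0$. Agent 1 proceeds in three phases.

1. It bids $c_{\min}$ for $L$ rounds.
2. From the resulting record $(n,s)$ of agent 2, it sits out until a bounded $\varepsilon$-optimal rule for $v(n,s)$ stops.
3. If agent 2's posterior mean is then below $z_2$, it bids $c_{\min}$ until its first loss.

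It sits out all other rounds. The first two phases have bounded length. In the third, each record of agent 1 is used at most once. The probability of a loss there is thus at most
$$e_L=\mathbb P(\nu>L/2)+\sum_{n\ge L/2}\mathbb EF_{1,n}(\mu_1-y_2+1),$$
which tends to zero by Proposition 1(3). By (5),
$$\liminf_T\,U_T/T\ge\mathbb E\,v\big(N_{L+1}^\circ,S_{2,N_{L+1}^\circ}\big)-\varepsilon-e_L.$$
Let $L\to\infty$ and $\varepsilon\to0$.

*Positivity.* Note that $R_1-R_2=z_2-\mu_2$. If this is negative, then from any record a long run of failures brings the posterior mean below $z_2$. So $v>0$ everywhere.

If it is positive, the mean-zero walk $S_{2,r}-r\mu_2$ is almost surely unbounded below. From any record, the posterior mean therefore falls below $\mu_2$ in finite time. So $v>z_2-\mu_2$ everywhere.

In the latter case, a rule that stops with posterior mean above $z_2$ is improved by continuing until the mean falls below $\mu_2$. The positive part in the definition of $v$ can thus be dropped. When $c_{\min}\le c_2-1$ we have $\nu=0$, which gives the last formula. □

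The last formula is the Chow–Robbins game [5]. The agent tosses its rival's coin, starting from one success and one failure, and stops so as to maximize the expected proportion of failures.

## 4. ADDITIONAL INSIGHTS

An inferior agent profits only in rounds that it wins, and each such round loses welfare.

**COROLLARY 1.** *Suppose $R_1<R_2$, and agent 1 uses any strategy with $U_T\ge U_T^*/2$. The expected welfare regret of TSM-R is at least $T^{1-\Lambda-o(1)}$ in the setting of Theorem 2, and is $\Omega(T)$ in the setting of Theorem 4.*

PROOF. Each win earns agent 1 at most $2$ and loses $R_2-R_1$ in welfare. The regret is therefore at least $(R_2-R_1)U_T^*/4$, and $U_T^*\ge G_T$. □

For example, take two agents with qualities $\mu_1=0.5$ and $\mu_2=0.6$, both with cost $0.4$, and let $c_{\min}=0$. Then $\Lambda=d(0.5,0.6)/d(0.5,0.9)\approx0.04$. The gain has exponent about $0.96$, and the regret is at least of that order.

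The simulations in [10] use $M=50$, qualities $0.9$ and $0.87$, and a welfare gap of $5$. Take the first agent to be the best one, so that $z_2=0.97$. If it cannot underbid, the leading term in Theorem 1 is about $2.9/\sqrt{\ln T}$ per round in the original units. At $T=10^9$ this term is still about an eighth of its truthful margin. If it can underbid by more than $1.5$, Theorem 4 applies and its gain per round does not vanish.

| Position of agent 1 | Gain $G_T$ | Strategy attaining it |
|---|---|---|
| Can shut out its rival ($k=2$) | $\Theta(T)$, exact constant | Stop the rival's record by a Chow–Robbins rule |
| Best, with overlap | $\Theta(T/\sqrt{\ln T})$, exact constant | Stop the runner-up's record at Shepp's boundary |
| Inferior, with overlap, $\Lambda<1$ | $T^{1-\Lambda+o(1)}$ | Bid $c_{\min}$ with a stop-loss |
| Inferior, with overlap, $\Lambda>1$ | $O(\ln T)$, exact constant | Overbid by a decreasing amount |

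Table 2: The four regimes

The formula for $\Lambda$ shows two ways to deter an inferior agent. Raising $c_{\min}$ increases every $\Lambda_j$, and each additional better rival adds a term to the sum. Neither changes the order of the best agent's gain under overlap.

## 5. SUMMARY AND FUTURE WORK

We have computed what foresight is worth to a single bidder in TSM-R. Under overlap, the gain per round always vanishes, but for the best agent it does so only at rate $1/\sqrt{\ln T}$. An inferior agent with enough room to underbid gains polynomially and destroys the logarithmic regret guarantee. With two agents and $y_2>1$, the gain is linear.

Some cases remain open. We have not treated three or more agents without overlap, or the boundary $y_2=1$. At $\Lambda=1$, Lemma 7 gives only $G_T\le T^{o(1)}$. It would also be of interest to describe equilibria in which several foresighted agents each try to control the others' records.
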